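# Convergence of the Explicit Continuation Algorithm for Strongly Monotone Variational Inequalities with Box Constraints: A Proof by Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jian, Mo and Li proved that their explicit continuation algorithm (ECA), with subproblems solved exactly, is well defined and converges for every box constrained variational inequality whose mapping $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and strongly monotone. We give a short, self-contained proof in which $F$ need only be continuous and strongly monotone. The variables are eliminated one at a time by the intermediate value theorem, with the smoothing parameter ranging over the closed half-line $[0,\infty)$. One induction then gives existence, uniqueness and convergence together, and the multipliers are recovered from an explicit formula.

**Mathematics Subject Classifications.** 90C33, 90C30, 65K05.

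**Key words:** box constraints, central path, continuation algorithms, elimination, variational inequalities.

## 1. Introduction

Let $-\infty\le l_i<u_i\le+\infty$ and $X_i=[l_i,u_i]\cap\mathbb R$ for $i=1,\dots,n$, and put $X=X_1\times\dots\times X_n$. For a mapping $F:\mathbb R^n\to\mathbb R^n$, the variational inequality on this box asks for a point $x^*$ with

$$x^*\in X,\qquad F(x^*)^T(x-x^*)\ge0\quad\forall x\in X. \tag{1.1}$$

It covers nonlinear equations ($X=\mathbb R^n$), nonlinear complementarity problems ($X=\mathbb R^n_+$) and the first-order conditions of minimization under bounds.

Continuation methods replace the complementarity conditions $ab=0$ of (1.1) by $ab=\mu$ and drive $\mu$ to zero. The ECA of Jian, Mo and Li [8] does so with one multiplier for each variable that has two finite bounds. Their main result [8, Theorem 9, with Theorems 3 and 8] concerns continuously differentiable, strongly monotone $F$. It states that each subproblem has exactly one solution, and that these solutions, multipliers included, converge to the unique solution of the unperturbed system along any positive sequence $\mu_k\to0$.

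The proof in [8] imports two existence theorems, one for $\mu=0$ from the general theory [7] and one for $\mu>0$ from Kanzow and Jiang [10, Theorem 3.15]. It then compares solutions for different parameters, bounds the multipliers, and identifies the accumulation points.

Other tools are available for results of this kind. The closest in its conclusion is the theorem of Kojima, Mizuno and Noma [11] that the map underlying the perturbed complementarity system is a homeomorphism for continuous uniform $P$-functions. This covers $X=\mathbb R^n_+$. Chen and Ye [2] studied trajectories of other smoothings on boxes. Existence can also be drawn from the theory of maximal monotone operators [12]; see [5] for a recent analysis of a central path based on that theory. Alternatively, one can minimize a residual, after showing that its level sets are bounded and, by differentiation, that its stationary points are solutions, as Geiger and Kanzow [6] did for complementarity problems. Crouzeix [4] gave an elementary existence proof for monotone variational inequalities on compact sets.

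The proof below needs no $n$-dimensional existence theorem, no derivatives, no bound on level sets or iterates, and no subsequences. It rests on three observations.

1. In one variable, the solution is the threshold at which an increasing function changes sign. This description is the same for $\mu>0$ and $\mu=0$, so the solution is continuous up to $\mu=0$.
2. Eliminating one variable leaves a problem of the same kind.
3. Adding the two complementarity equations of a doubly bounded variable expresses its multiplier as a continuous function of $(x,\mu)$.

The second observation is a nonlinear form of the fact that Schur complements inherit positive definiteness. Elimination and induction on the dimension are old ideas in this subject; compare Cottle's nonlinear principal pivoting [3] and the study of $P$-functions by Moré and Rheinboldt [13]. The logarithmic barrier form of the perturbed system is also standard. Our contribution is to carry the parameter, including $\mu=0$, through the elimination, so that convergence needs no argument of its own.

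Section 2 recalls the ECA. Section 3 contains the proof. Section 4 reads off the convergence theorem and adds two complements, and Section 5 contains final remarks. Throughout, $\|\cdot\|$ is the Euclidean norm, and a fraction with infinite denominator is zero.

## 2. The Explicit Continuation Algorithm

**ASSUMPTION A.** The mapping $F:\mathbb R^n\to\mathbb R^n$ is continuous and strongly monotone with modulus $\alpha>0$, that is,

$$(F(x)-F(x'))^T(x-x')\ge\alpha\|x-x'\|^2\qquad\forall x,x'\in\mathbb R^n.$$

As in [8], let $I$, $J$, $P$, $Q$ be the sets of indices for which, respectively, only the lower bound, only the upper bound, both bounds, or neither bound is finite. For $\mu\ge0$, consider the following system in $x$ and $y=(y_i)_{i\in P}$:

$$(x_i-l_i)F_i(x)=\mu,\quad x_i\ge l_i,\quad F_i(x)\ge0,\qquad i\in I, \tag{2.1a}$$

$$-(u_i-x_i)F_i(x)=\mu,\quad x_i\le u_i,\quad F_i(x)\le0,\qquad i\in J, \tag{2.1b}$$

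$$(x_i-l_i)(F_i(x)+y_i)=\mu,\quad x_i\ge l_i,\quad F_i(x)+y_i\ge0,\qquad i\in P, \tag{2.1c}$$

$$F_i(x)=0,\qquad i\in Q, \tag{2.1d}$$

$$(u_i-x_i)y_i=\mu,\quad x_i\le u_i,\quad y_i\ge0,\qquad i\in P. \tag{2.1e}$$

The Chen–Harker–Kanzow function [1, 9]

$$\phi(a,b,\mu)=a+b-\sqrt{(a-b)^2+4\mu}$$

vanishes exactly when $a+b\ge0$ and $ab=\mu$, that is, when $a,b\ge0$ and $ab=\mu$. Hence (2.1) is equivalent to $\Phi(x,y,\mu)=0$, where $\Phi$ has the components

$$\begin{gathered}
\phi(x_i-l_i,F_i(x),\mu)\ \ (i\in I),\qquad -\phi(u_i-x_i,-F_i(x),\mu)\ \ (i\in J),\qquad F_i(x)\ \ (i\in Q),\\
\phi(x_i-l_i,F_i(x)+y_i,\mu)\quad\text{and}\quad-\phi(u_i-x_i,y_i,\mu)\ \ (i\in P).
\end{gathered} \tag{2.2}$$

**Explicit continuation algorithm [8].** Choose any positive sequence $\mu_k\to0$ and a starting point $(x^0,y^0)$. For $k=1,2,\dots$, starting from $(x^{k-1},y^{k-1})$, compute a solution $(x^k,y^k)$ of $\Phi(x,y,\mu_k)=0$.

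As in the convergence analysis of [8], the subproblems are solved exactly and the stopping test is omitted.

## 3. Existence, Uniqueness and Continuity of the Solution to $\Phi(x,y,\mu)=0$

The function

$$\beta_i(t)=\frac1{u_i-t}-\frac1{t-l_i},\qquad l_i<t<u_i,$$

is continuous and nondecreasing. Define subsets of $\mathbb R^2$ by

$$\begin{aligned}
\Gamma_i(\mu)&=\{(t,f):\ l_i<t<u_i,\ \ f+\mu\beta_i(t)=0\}\qquad(\mu>0),\\
\Gamma_i(0)&=\{(t,f):\ t\in X_i,\ \ f\cdot(t'-t)\ge0\ \ \forall t'\in X_i\}.
\end{aligned}$$

For each $\mu\ge0$,

$$(f-f')(t-t')\le0\qquad\text{whenever }(t,f),(t',f')\in\Gamma_i(\mu). \tag{3.1}$$

For $\mu>0$ this is the monotonicity of $\beta_i$. For $\mu=0$ it follows by adding the two defining inequalities.

We shall solve the system

$$(x_i,F_i(x))\in\Gamma_i(\mu),\qquad i=1,\dots,n. \tag{3.2}$$

For $\mu=0$ it is equivalent to (1.1): sum over $i$ for one implication, and vary a single coordinate for the other.

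**LEMMA 1.** *Let $\mu\ge0$. A point $x$ solves (3.2) if and only if $(x,y)$ solves (2.1) for some $y$. This $y$ is necessarily given by*

$$y_i=\frac{2\mu-(x_i-l_i)F_i(x)}{u_i-l_i},\qquad i\in P. \tag{3.3}$$

*Proof.* Let $\mu>0$. Both systems force $l_i<x_i<u_i$ for all $i$. Then (2.1e) says $y_i=\mu/(u_i-x_i)$, and with this value each of (2.1a)–(2.1d) says $F_i(x)+\mu\beta_i(x_i)=0$.

Let $\mu=0$. The $i$th condition of (3.2) says that $x_i\in X_i$, that $F_i(x)\ge0$ if $x_i<u_i$, and that $F_i(x)\le0$ if $x_i>l_i$. For $i\notin P$ this restates (2.1a), (2.1b) or (2.1d). For $i\in P$ it gives (2.1c) and (2.1e) with $y_i=\max\{0,-F_i(x)\}$. Conversely, under (2.1c) and (2.1e), $x_i<u_i$ gives $y_i=0$ and so $F_i(x)\ge0$, while $x_i>l_i$ gives $F_i(x)=-y_i\le0$.

In both cases, adding the equations in (2.1c) and (2.1e) gives (3.3). $\square$

Next we solve a single condition, treating the other variables as a parameter $w$.

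**LEMMA 2.** *Fix $i$, $d\ge0$ and $\alpha>0$. Let $g(t,w,\mu)$ be a continuous real function on $\mathbb R\times\mathbb R^d\times[0,\infty)$ such that $g(t,w,\mu)-\alpha t$ is nondecreasing in $t$. Then for each $(w,\mu)$ there is exactly one $t=\tau(w,\mu)$ with $(t,g(t,w,\mu))\in\Gamma_i(\mu)$, and $\tau$ is continuous on $\mathbb R^d\times[0,\infty)$.*

*Proof.* For $l_i<t<u_i$ put $h(t,w,\mu)=g(t,w,\mu)+\mu\beta_i(t)$. This function is continuous, and strictly increasing in $t$.

If $\mu>0$, then $h$ runs from $-\infty$ to $+\infty$ as $t$ runs through $(l_i,u_i)$, because $\beta_i$ diverges at a finite endpoint and $g$ at an infinite one. Its unique zero is $\tau$.

If $\mu=0$, then $g(\cdot,w,0)$ has a unique zero $t_0\in\mathbb R$ and has the sign of $t-t_0$. The condition on $t$ becomes $t\in X_i$ and $(t-t_0)(t'-t)\ge0$ for all $t'\in X_i$. Its unique solution $\tau$ is the point of $X_i$ nearest to $t_0$.

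In both cases $\tau(w,\mu)\in X_i$ and

$$\operatorname{sign}h(t,w,\mu)=\operatorname{sign}\bigl(t-\tau(w,\mu)\bigr),\qquad l_i<t<u_i. \tag{3.4}$$

Now fix $(w,\mu)$ and a real number $t>\tau(w,\mu)$. We claim that $\tau\le t$ near $(w,\mu)$. This is trivial if $t\ge u_i$. Otherwise $h(t,w,\mu)>0$ by (3.4). This inequality persists near $(w,\mu)$, and (3.4) gives the claim. In the same way, if $t<\tau(w,\mu)$, then $\tau\ge t$ near $(w,\mu)$. Thus $\tau$ is continuous. $\square$

For the sake of the induction, we let the mapping depend on $\mu$.

**THEOREM 1.** *Let $G:\mathbb R^n\times[0,\infty)\to\mathbb R^n$ be continuous, and let each $G(\cdot,\mu)$ be strongly monotone with the same modulus $\alpha>0$. Then for every $\mu\ge0$ the system*

$$(x_i,G_i(x,\mu))\in\Gamma_i(\mu),\qquad i=1,\dots,n, \tag{3.5}$$

*has exactly one solution $x(\mu)$, and $x(\cdot)$ is continuous on $[0,\infty)$.*

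*Proof.* We use induction on $n$. Write $x=(t,w)$ with $w=(x_2,\dots,x_n)$. Strong monotonicity, applied to points with the same $w$, shows that $G_1(t,w,\mu)-\alpha t$ is nondecreasing in $t$. By Lemma 2, the first condition of (3.5) is equivalent to $t=\tau(w,\mu)$, with $\tau$ continuous. This settles $n=1$.

For $n>1$, the remaining conditions form a system of type (3.5) in $w$, for the continuous mapping

$$\widehat G(w,\mu)=(G_2,\dots,G_n)\bigl(\tau(w,\mu),w,\mu\bigr).$$

Fix $\mu$ and drop it from the notation. For $x=(\tau(w),w)$ and $x'=(\tau(w'),w')$, inequality (3.1) gives $(G_1(x)-G_1(x'))(x_1-x_1')\le0$. Therefore

$$(\widehat G(w)-\widehat G(w'))^T(w-w')\ \ge\ (G(x)-G(x'))^T(x-x')\ \ge\ \alpha\|w-w'\|^2.$$

By the induction hypothesis, the reduced system has exactly one solution $w(\mu)$, and it is continuous on $[0,\infty)$. Then $x(\mu)=(\tau(w(\mu),\mu),w(\mu))$ is the unique solution of (3.5), and it is continuous. $\square$

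## 4. The Strong Convergence of the ECA

The following theorem contains Theorems 3, 7, 8 and 9 of [8], without their differentiability hypothesis.

**THEOREM 2.** *Let Assumption A hold.*

(i) *For every $\mu\ge0$, the equation $\Phi(x,y,\mu)=0$ has exactly one solution $(x(\mu),y(\mu))$. This solution is continuous on $[0,\infty)$, and $x(\mu)$ is interior to $X$ for $\mu>0$.*

(ii) *The point $x^*=x(0)$ is the unique solution of (1.1).*

(iii) *For every starting point and every positive sequence $\mu_k\to0$, the ECA is well defined, and the whole sequence $(x^k,y^k)$ converges to $(x^*,y^*)$, where $y^*=y(0)$.*

*Proof.* Theorem 1 with $G(x,\mu)=F(x)$ gives a unique solution $x(\mu)$ of (3.2), continuous on $[0,\infty)$. It is interior for $\mu>0$ by the definition of $\Gamma_i(\mu)$. Lemma 1 supplies the unique $y(\mu)$, which is continuous by (3.3). This proves (i). Part (ii) holds because (3.2) with $\mu=0$ is equivalent to (1.1). Since $(x^k,y^k)=(x(\mu_k),y(\mu_k))$ for $k\ge1$, part (iii) is continuity at $\mu=0$. $\square$

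The main theorem is now proved. For completeness we also recover, by standard arguments, the rate implicit in [8, Lemma 3] and the stability results [8, Theorems 5 and 10]. Neither was used above.

**PROPOSITION 1.** *Under Assumption A, $\alpha\|x(\mu)-x^*\|^2\le(|I|+|J|+2|P|)\,\mu$ for all $\mu>0$.*

*Proof.* Put $x=x(\mu)$. Since $F(x^*)^T(x-x^*)\ge0$ and $F_i(x)=-\mu\beta_i(x_i)$,

$$\alpha\|x-x^*\|^2\le F(x)^T(x-x^*)=\mu\sum_{i=1}^n\left(\frac{x_i-x_i^*}{x_i-l_i}+\frac{x_i^*-x_i}{u_i-x_i}\right).$$

Each fraction is at most $1$ if the bound occurring in it is finite, and is $0$ otherwise. $\square$

**ASSUMPTION B** (strict complementarity). At $(x^*,y^*)$, none of the pairs $(a,b)$ to which $\phi$ is applied in (2.2) equals $(0,0)$.

**PROPOSITION 2.** *Let Assumption A hold and let $F$ be continuously differentiable. Then the Jacobian $\Phi'(x,y,\mu)$ with respect to $(x,y)$ is nonsingular whenever $\mu>0$. If Assumption B also holds, then $\Phi'$ exists and is continuous near $(x^*,y^*,0)$ and is nonsingular at that point, and the matrices $\Phi'(x^k,y^k,\mu_k)^{-1}$ are bounded.*

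*Proof.* At the points in question each pair $(a,b)$ in (2.2) satisfies $(a-b)^2+4\mu>0$, so $\Phi'$ exists and is continuous nearby. The partial derivatives of $\phi$ in $a$ and $b$ are $1-\rho$ and $1+\rho$, where

$$\rho=\frac{a-b}{\sqrt{(a-b)^2+4\mu}}\in[-1,1].$$

Let $(\xi,\eta)$ lie in the kernel of $\Phi'$, and put $\zeta=F'(x)\xi$. The derivative $(\dot a,\dot b)$ of each pair in this direction satisfies $(1-\rho)\dot a+(1+\rho)\dot b=0$, so $\dot a\dot b\le0$. For $i\in I\cup J$ this reads $\xi_i\zeta_i\le0$. For $i\in P$ it gives $\xi_i(\zeta_i+\eta_i)\le0$ and $-\xi_i\eta_i\le0$, whose sum is $\xi_i\zeta_i\le0$. For $i\in Q$ we have $\zeta_i=0$. Strong monotonicity gives $\alpha\|\xi\|^2\le\xi^T\zeta\le0$, so $\xi=\zeta=0$.

For $i\in P$, both pairs now give $(1+\rho)\eta_i=0$. The value $\rho=-1$ requires $\mu=0$ and $a<b$, which at $(x^*,y^*)$ means $a=0$. As $x_i^*-l_i$ and $u_i-x_i^*$ cannot both vanish, $\eta_i=0$. Thus $\Phi'$ is nonsingular. The last assertion follows from Theorem 2(iii) and the continuity of matrix inversion. $\square$

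## 5. Concluding Remarks

Theorems 1 and 2 remain true when strong monotonicity is weakened to the uniform $P$-property

$$\max_i\,(F_i(x)-F_i(x'))(x_i-x_i')\ge\alpha\|x-x'\|^2\qquad\forall x,x'\in\mathbb R^n,$$

imposed on each $G(\cdot,\mu)$ in the case of Theorem 1. Indeed, strong monotonicity was used only twice, both times in the proof of Theorem 1. In the first use, the two points differ only in the first coordinate, so the positive maximum is attained at $i=1$ and Lemma 2 still applies. In the second, the first product is nonpositive by (3.1). For $w\ne w'$ the maximum is therefore attained at some $i\ge2$, and $\widehat G$ inherits the property.

The elimination depends on the product structure of $X$, so it does not replace the analysis in [10] for general convex constraints. We have not treated inexact solution of the subproblems, or the implicit algorithm of [8].
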